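# The Cost of Exits in Shared and Recursive String Diagrams of Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string diagram of parity games can be solved one component at a time, and a repeated component has to be solved only once. A component with $N$ exits and priorities $0,\dots,M$ admits $(M+2)^N$ queries, and the time bound of Watanabe's Pareto-front algorithm is quadratic in this number.

We solve diagrams of size $n$ with shared components in time $(M+2)^N n^{O(1)}$. For every fixed $M$, a smaller base would refute the Strong Exponential Time Hypothesis. We solve recursive diagrams, interpreted as limits of their finite unfoldings, in time $(M+2)^{N+O(\log n)}$. For these diagrams we prove an *unconditional* lower bound: for all $M$ and all sufficiently large $N$, every deterministic random-access machine needs $\Omega((M+2)^{N-2})$ steps on some instance of size polynomial in $N$ and $M$. For fixed $M$, the two bounds agree up to a polynomial factor. In particular, pushdown reachability games with $N$ control states have deterministic time complexity $2^N$, up to a polynomial factor.

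## 1 Introduction

*String diagrams of parity games* [23] assemble a game from open parity games, which have entrances and exits. Watanabe [22] summarises each component by its *Pareto front* and composes the summaries. For a component with $N$ exits and priorities $0,\dots,M$, his algorithm solves one parity game for each of $(M+2)^N$ queries. It then discards dominated answers in time $O(N(M+2)^{2N})$.

This cost is unnecessary when the diagram is written out in full, since parity games can now be solved in polynomial time [10, 19]. As [22] points out, the benefit of composition lies in *reuse*. A short list of definitions can describe an exponentially large game, or an infinite one if the definitions are recursive. The question is then how the cost of reuse depends on the interfaces.

The size of Pareto fronts does not answer this question. The winner is a single bit, and an algorithm need not construct any front to find it. Completeness for PSPACE or EXPTIME does not answer it either, as it does not distinguish $2^N$ from $(M+2)^N$ or $(M+2)^{2N}$.

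We show that $(M+2)^N$ is the right quantity. For the lower bounds, we use each exit as a memory cell with $M+2$ values. We then show that $s$ such cells suffice for two players to verify $(M+2)^{s-1}$ steps of an arbitrary random-access machine. This memory is barely enough for one time stamp, whereas the usual simulation stores both a time and an address.

*Contributions:*

- We solve shared diagrams in time $(M+2)^Nn^{O(1)}$, and recursive diagrams under the finite-unfolding semantics in time $(M+2)^{N+O(\log n)}$ (Thm. 7).
- We prove that deterministic algorithms need $\Omega((M+2)^{N-2})$ steps on recursive diagrams, for all large $N$ and without any complexity assumption (Thm. 10). This also holds for infinite unfoldings.
- We show that for shared diagrams the base $M+2$ is optimal under the Strong Exponential Time Hypothesis (SETH), and that the problem is W[1]-hard in $N$ when $M$ is unbounded (Thm. 11).
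- We determine the deterministic complexity of pushdown reachability games up to a polynomial factor (Cor. 16).

### 1.1 Related Work

Shared diagrams are a presentation of *hierarchical parity games*. Göller and Lohrey [11] and Aminof, Kupferman and Murano [2] study these games, which are PSPACE-complete. The algorithm of [2] also uses summaries indexed by exits and priorities.

Recursive diagrams correspond to recursive game graphs [9] and pushdown games, which Walukiewicz [21] proved EXPTIME-complete. For alternating pushdown reachability, the best earlier bound that we know has the exponential factor $4^N$ [20]. We know of no earlier lower bound that identifies the base for any of these problems.

Unconditional lower bounds for games usually combine alternation [5] with diagonalisation [6]. Examples are the bounds for pebble games of Adachi, Iwata and Kasai [1] and Berkholz [3]. These lose a constant factor in the exponent.

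To avoid that loss, we use an idea of Heath, Kolesnikov and Ostrovsky [13] and Heath [12]: circuits evaluated in a data-dependent order can simulate random access with small overhead, by routing requests through a network. We need a version whose wiring is described by changes of single digits, and we prove it in §5.3. Path copying [7] and conflict-free packing on butterflies [18] are classical. Our checksum in §5.2 is in the spirit of Berkowitz's treatment of slice functions [4].

Our algorithms use two existing tools. One is the succinct progress measure of Jurdziński and Lazić [17]. The other, needed only for Thm. 7(a), is OpenAI's algorithm for $\ell_\infty$-contractions [19], as presented by Fearnley [10].

## 2 Formal Problem Statement

Priorities range over $\mathbb P=\{0,\dots,M\}$ for an arbitrary $M\ge0$. Throughout, $q:=M+2$.

### 2.1 Open Parity Games

**Definition 1 (open parity game [22, 23]).** An *open parity game* (oPG) is a finite directed graph with priorities on its edges and with each node owned by Player $\exists$ or Player $\forall$. It has disjoint lists of *entrances* and *exits*, each directed leftward or rightward. Exits have no outgoing edges.

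A play that reaches an exit $o$ has the *outcome* $(o,m)$, where $m$ is its largest priority. Every other maximal play has outcome $\top$ if $\exists$ wins it, and $\bot$ otherwise. Here a player who cannot move loses, and $\exists$ wins an infinite play if the largest priority seen infinitely often is even.

Unlike [22], we allow dead ends. For $M\ge1$ they can be replaced by self-loops. Games without exits are positionally determined [8].

The *sum* $\mathcal A\oplus\mathcal B$ is the disjoint union. The *sequential composition* $\mathcal A;\mathcal B$ joins matching open ends along the common boundary, in both directions, by edges of priority $0$. Together they express arbitrary wirings, including feedback.

### 2.2 Shared and Recursive String Diagrams

**Definition 2 (system).** A *recursive system* is a finite list of equations $X=\mathbb D_X$, one for each *component* $X$. The right-hand sides are well-typed terms of the grammar
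$$\mathbb D::=\mathcal A\mid X\mid\mathbb D;\mathbb D\mid\mathbb D\oplus\mathbb D,$$
where $\mathcal A$ ranges over oPGs. The system is *shared* if each equation mentions only earlier components.

The *body* of $X$ is the graph of $\mathbb D_X$ in which each occurrence of a component is left as a *box*, consisting only of its open ends. We write $N$ for the largest number of exits of a component. The *size* $n$ is $q$ plus the total size of all terms and bodies.

**Definition 3 (unfolding).** In the oPG $X^{(0)}$, every entrance is a dead end of $\exists$. The oPG $X^{(k+1)}$ is the body of $X$ with each box $Y$ filled by a copy of $Y^{(k)}$.

In a shared system, the unfoldings stabilise at the game obtained by expanding all definitions.

> **Problem Statement:** Given a system and an entrance of a component $Z$ without exits, decide whether $\exists$ wins from that entrance in $Z^{(k)}$ for some $k$.

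One can instead expand the boxes forever and apply the parity condition to the resulting *infinite unfolding*, as in pushdown parity games. We say explicitly when a result covers this variant.

Algorithms are deterministic random-access machines (RAMs) with unit-cost arithmetic, comparison and indirect addressing. During the first $t$ steps on an input of length $n$, each cell holds $O(\log(n+t))$ bits.

## 3 Queries, Tables, and Pareto Fronts

The *sub-priority order* lists priorities from worst to best for $\exists$:
$$\cdots\prec3\prec1\prec0\prec2\prec4\prec\cdots.$$
Numerical maximum is monotone for this order [22, §3.2]. Hence improving each term of a sequence can only improve its maximum. The same holds for the limit superior, which is the maximum over any sufficiently late and long interval.

Let $\operatorname{rk}:\mathbb P\to\{1,\dots,M+1\}$ number the priorities from best to worst.

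**Definition 4 (query, table).** A *query* $x$ assigns a value $x_o\in\{0,\dots,q-1\}$ to each exit $o$. It *accepts* $\top$ and the outcomes $(o,m)$ with $\operatorname{rk}(m)\le x_o$, and rejects all others. The *table* of an oPG has entry $1$ at $(i,x)$ if $\exists$ can force an accepted outcome from the entrance $i$, and entry $0$ otherwise.

These are the queries of [22], renumbered. Tables are monotone in $x$, and the Pareto front at $i$ corresponds to the minimal queries with entry $1$ [22, §4.2]. If there is no such query, the front is $\{\{\bot\}\}$. Minimality can be tested by lowering each coordinate by one, so a table yields its fronts with $O(N)$ lookups per entry.

A *table for a system* has entries $T(X,i,x)$ for all components and is monotone in $x$. We consult such a table directly, without inserting fronts into the game graph.

**Definition 5 (local game).** Fix a table $T$, a component $X$ and a query $x$. The *local game* has the set $U$ of positions $u=(v,m,p)$, where $v$ is a node of the body and $m,p\in\mathbb P$. The priority of $u$ is $p$, and $m$ records the largest priority so far. Write
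$$u\cdot(v',p'):=(v',\max(m,p'),p').$$
Each position has a monotone predicate $F_u$ on sets $S\subseteq U$.

- If $v$ is an exit of $X$, then $F_u(S)$ holds iff $x$ accepts $(v,m)$.
- If $v$ is the entrance $j$ of a box $Y$, then $F_u(S):=T(Y,j,y)$. Here $y_o$ is the largest value such that $u\cdot(o,p')\in S$ for all $p'$ with $\operatorname{rk}(p')\le y_o$.
- Otherwise, consider the positions $u\cdot(v',p')$ given by the edges $v\to v'$ and their priorities $p'$. Then $F_u(S)$ says that one of them lies in $S$ if $\exists$ owns $v$, and that all of them do if $\forall$ owns $v$.

At $u$, Player $\exists$ offers a set $S$ satisfying $F_u$, and $\forall$ chooses the next position from $S$. A player who cannot choose loses. Infinite plays are decided by the parity condition.

We set $\Phi(T)(X,i,x):=1$ iff $\exists$ wins from $(i,0,0)$.

A local game has at most $n^3$ positions, and evaluating a predicate reads at most one entry of $T$. The operator $\Phi$ is monotone and maps tables to tables.

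**Lemma 6 (composition).** *The table of the $k$-th unfoldings is $\Phi^k(0)$.*

*Proof.* The case $k=0$ is immediate. Let $T$ be the table of the $k$-th unfoldings. Cut a play of $X^{(k+1)}$ into *steps*, each an edge of the body or a complete passage through a box. Give each passage its largest priority. This preserves the maximum of a play that reaches an exit, and the limit superior of a play with infinitely many steps.

Suppose that $\exists$ wins the local game. In $X^{(k+1)}$ she makes each step lead into the set $S$ that she would offer. Outside boxes this is possible by the definition of $F_u$. Inside a box she follows a strategy witnessing $T(Y,j,y)=1$, so she either wins there or completes a step into $S$. The outcome is therefore accepted by $x$.

Conversely, suppose that she has a strategy forcing an accepted outcome in $X^{(k+1)}$. In the local game she maintains a play consistent with this strategy and ending at the current node. She copies the steps outside boxes.

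At a box, her strategy does not allow the outcome $\bot$. Let $y_o$ be the largest rank of a passage to $o$ that it allows, or $0$ if there is none. Then $T(Y,j,y)=1$, so she can offer
$$\{u\cdot(o,p'):\operatorname{rk}(p')\le y_o\}.$$
If $\forall$ chooses a position at $o$, she extends the maintained play by a passage of rank $y_o$. Every priority in the local game is thus at least as good as the corresponding one in the maintained play. By monotonicity of maximum and limit superior, she wins. ∎

Consequently, all sufficiently deep unfoldings have the same table, the least fixed point $T^*$ of $\Phi$. It determines their Pareto fronts and answers the problem of §2.

## 4 Solving Shared and Recursive String Diagrams

**Theorem 7 (upper bounds).** *The table $T^*$ and all its Pareto fronts can be computed in time*

*(a) $(M+2)^Nn^{O(1)}$ for shared systems;*

*(b) $(M+2)^{N+O(\log n)}$ for recursive systems.*

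### 4.1 Shared Systems

We use the following result [10, Thm. 4.1; 19]. Given oracle access to an $\ell_\infty$-contraction $g$ of $[0,1]^r$ with factor $\delta<1$, one can find $\xi$ with $\|g(\xi)-\xi\|_\infty\le\varepsilon$ in time polynomial in $r$, $\log(1/\varepsilon)$ and $\log(1/(1-\delta))$.

The next lemma applies the standard reduction to discounted games [16, 24] without listing the sets that $\exists$ can offer.

**Lemma 8.** *Given lookup access to $T$, a local game can be solved in time $n^{O(1)}$.*

*Proof.* Add positions $\top,\bot$ of priorities $0,1$, with predicates $[\top\in S]$ and $[\bot\in S]$. Replace each old predicate by
$$[\bot\in S]\vee\big([\top\in S]\wedge F_u(S\cap U)\big).$$
The winners are unchanged, and no predicate is now constant.

Let $r$ be the number of positions. Put $W=r^{M+1}$ and $\delta=1-1/(3r^2W)$. Give a position of priority $p$ the weight $w_u=(-r)^p$. A simple cycle then has weight at least $1$ if its largest priority is even, and at most $-1$ otherwise. Define
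$$g(\xi)_u=w_u+\delta\max_{S:F_u(S)}\ \min_{u'\in S}\xi_{u'}.$$
This is a $\delta$-contraction of the cube $\|\xi\|_\infty\le W/(1-\delta)$. The maximum is attained at one of the sets $\{u':\xi_{u'}\ge\xi_{u''}\}$, so $g$ can be evaluated in polynomial time. Let $\xi^*$ be its fixed point.

Suppose that $\exists$ follows a positional winning strategy from $u_0$, and let $\forall$ always minimise $\xi^*$. The resulting play satisfies
$$\xi^*_{u_0}\ge\sum_{k\ge0}\delta^kw_{u_k}=(1-\delta)\sum_{k\ge0}\delta^k(w_{u_0}+\dots+w_{u_k}).$$
The sequence $u_0,\dots,u_k$ decomposes into simple cycles with even maxima and at most $r$ further positions. Its weight is therefore at least $(k+1)/r-2rW$. Hence
$$\xi^*_{u_0}\ge\frac1{r(1-\delta)}-2rW\ge1.$$
If $\forall$ wins, play his positional strategy against maximising sets. The same calculation gives $\xi^*_{u_0}\le-1$.

After rescaling the cube, the cited algorithm finds $\xi$ with $\|g(\xi)-\xi\|_\infty\le(1-\delta)/2$. Then $\|\xi-\xi^*\|_\infty\le1/2$, so the signs of $\xi$ give the winners. ∎

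*Proof of Thm. 7(a).* Process the components in order, and apply Lem. 8 to each of their at most $q^N$ queries. ∎

### 4.2 Recursive Systems

Iterating $\Phi$ may take a number of rounds comparable to the size of the table, which would square $q^N$. We instead keep a partial solution of every local game and resume it when a relevant entry changes.

**Lemma 9 (succinct progress measures [17], with parities exchanged).** *For $r\ge2$ there are a linear order $\Lambda$ of size $q^{O(\log r)}$ and monotone maps $\operatorname{next}_p$ on $\Lambda\cup\{\infty\}$, for $p\in\mathbb P$, that fix $\infty$ and have the following property. In a graph with at most $r$ nodes and node priorities $p(u)$, all cycles have odd maxima iff some labelling $\mu$ into $\Lambda$ satisfies*
$$\mu(u)\ge\operatorname{next}_{p(u)}(\mu(u'))$$
*on every edge $u\to u'$. Comparisons, successors and the maps $\operatorname{next}_p$ are computable in polynomial time.*

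For a labelling $\mu:U\to\Lambda\cup\{\infty\}$ of a local game, put
$$S_u(\mu)=\{u':\operatorname{next}_{p(u)}(\mu(u'))>\mu(u)\}.$$
Call $u$ *violated* if $\mu(u)<\infty$ and $F_u(S_u(\mu))$ holds.

If no position is violated, then $\forall$ wins from every position with a finite label: he can always choose outside $S_u(\mu)$, and Lem. 9 applies. Conversely, apply Lem. 9 to the graph of answers of a positional winning strategy of $\forall$. This gives a labelling without violations that is finite exactly on his winning region.

**Algorithm 1** (solving recursive systems)

1. Set $T:=0$, and give every position of every local game the least label.
2. While some local game, for a pair $(X,x)$, has a position $u$ violated under the current $T$:
   - replace its label by the successor in $\Lambda\cup\{\infty\}$;
   - if the label is now $\infty$ and $u=(i,0,0)$ for an entrance $i$ of $X$, set $T(X,i,x'):=1$ for all $x'\ge x$.
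3. Return $T$.

*Proof of Thm. 7(b).* For each local game over $T^*$, fix a labelling $\mu^*$ without violations that is finite exactly on the winning region of $\forall$. We claim that $T\le T^*$ and $\mu\le\mu^*$ throughout.

If $\mu(u)=\mu^*(u)<\infty$, then $S_u(\mu)\subseteq S_u(\mu^*)$, so $u$ is not violated. Thus no label overtakes $\mu^*$. When the label of $(i,0,0)$ becomes $\infty$, Player $\exists$ wins there over $T^*$. The entries that we set are therefore $1$ in $T^*$, which proves the claim.

At termination there are no violations, so $\Phi(T)\le T$. Hence $T^*\le T$, and the output is correct.

There are at most $nq^N$ local games. Each passes through at most $r|\Lambda|+1$ labellings, where $r=n^3$. For each new labelling, test all positions and register the game with the at most $r$ zero entries of $T$ that were read. When an entry becomes $1$, retest the games registered with it. A registration causes at most one retest, so each labelling costs $n^{O(1)}$ time.

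Entries are closed upwards by a search that stops at entries already equal to $1$. This takes $O(N)$ lookups per entry overall. The total time is $q^N|\Lambda|n^{O(1)}=q^{N+O(\log n)}$. ∎

## 5 Lower Bounds

**Theorem 10 (recursive systems).** *There are constants $c,N_0$ such that, for every deterministic algorithm $\mathfrak A$, some $\gamma>0$ has the following property. For all $M\ge0$ and $N\ge N_0$, there is a recursive system with priorities in $\{0,\dots,M\}$, at most $N$ exits per component and size at most $(N(M+2))^c/\gamma$, on which $\mathfrak A$ does not give the correct answer within*
$$\gamma\,(M+2)^{N-2}$$
*steps. The same holds for deciding the winner of the infinite unfolding.*

In particular, for no fixed $M$ and $\varepsilon\in(0,1)$ can recursive systems be solved in time $(M+2-\varepsilon)^Nn^{O(1)}$. Fixing a large $N$ and letting $M$ grow also excludes time $f(N)n^{O(1)}$, for every function $f$.

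The shared problem lies in PSPACE, so an unconditional bound of this kind would separate P from PSPACE. We prove a conditional one.

**Theorem 11 (shared systems).** *Suppose that, for some fixed $M$ and $\varepsilon\in(0,1)$, shared systems can be solved in time $(M+2-\varepsilon)^Nn^{O(1)}$. Then for some $\eta>0$, quantified Boolean circuits $C$ with $k$ variables can be evaluated in time $(2-\eta)^k|C|^{O(1)}$. In particular, SETH [15] fails.*

*When $M$ is part of the input, solving shared systems is W[1]-hard with parameter $N$.*

Both proofs pass through the same intermediate model.

### 5.1 Cube Programs

We identify a *point* $x\in\{0,\dots,q-1\}^s$ with the number that it represents in base $q$. Addition is modulo $q^s$.

**Definition 12 (cube program).** A *cube program of dimension $s$* is a finite set of predicates on points, including a *goal* $G$. Each predicate has one equation, of one of the forms
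$$P(x)=[x_j\in A],\qquad P(x)=\bigwedge_hQ_h(x),\qquad P(x)=\bigvee_hQ_h(x),\qquad P(x)=Q(x[j:=a]).$$
The program *accepts* if $G(0)$ holds in its least solution. It is *acyclic* if each equation mentions only earlier predicates.

In the *evaluation game* on pairs $(P,x)$, Player $\exists$ resolves disjunctions and $\forall$ resolves conjunctions. Assignments change the point, and tests end the play. The least solution describes where $\exists$ wins within some bounded number of moves. The greatest solution describes where she wins if infinite plays are awarded to her.

Exchanging $\wedge$ with $\vee$ and complementing the tests gives the *dual* program. Its greatest solution is the complement of the original least solution.

Two constructions need only polynomially many equations and introduce no cycles of their own.

- *Shifts.* To express $Q(x+c)$ for a constant $c$, test and rewrite the digits one at a time. Keep the digit index and the carry in the name of the predicate.
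- *Circuits.* Represent each bit by two predicates, meaning that it is $0$ and that it is $1$. Gates become conjunctions and disjunctions. The digits of $x$ are available through tests.

### 5.2 Exits as Memory

**Lemma 13 (encoding).** *From a cube program of dimension $s$ one can construct, in time polynomial in its size and in $q$ and $s$, a system with at most $s+1$ exits per component. It has a component $Z$ with one entrance and no exits such that:*

1. *$\exists$ wins some $Z^{(k)}$ iff $G(0)$ holds in the least solution;*
2. *$\exists$ wins the infinite unfolding of $Z$ iff $G(0)$ holds in the greatest solution.*

*If the program is acyclic, the system is shared.*

*Proof.* For each predicate $P$ and each $\sigma\in\{0,\dots,s(q-1)\}$, create a component $X_{P,\sigma}$ with one entrance and exits $o_0,\dots,o_s$. The position $(P,x)$ is represented by the component with $\sigma=\sum_jx_j$, played under the query
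$$\hat x=(\operatorname{rk}(0),x_1,\dots,x_s).$$
Thus $o_0$ accepts exactly the even priorities. Edges below have priority $0$ unless stated otherwise.

*Reading digit $j$.* Player $\exists$ announces digits $a_1,\dots,a_s$ in turn. After an announcement $a_l\ge1$, Player $\forall$ may object by moving to $o_l$ along an edge whose priority has rank $a_l$. At the end, $\exists$ loses unless $\sum_la_l=\sigma$. The nodes remember only the index, the latest digit, the partial sum and $a_j$, so there are polynomially many.

An objection has an accepted outcome iff $a_l\le x_l$. These inequalities, together with $\sum_la_l=\sum_lx_l$, force $a=x$. So announcing $x$ is safe for $\exists$, and $\forall$ can punish any other announcement.

*Writing a value $a$.* We attach a gadget to an exit of a box. For $a=0$ it is a dead end of $\exists$, and for $a=M+1$ it is a dead end of $\forall$. Otherwise, let $m$ be the priority of rank $a$. The gadget is an edge to $o_0$ carrying the *dual* priority [14, 22]
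$$p_a=\begin{cases}0&\text{if }m=0,\\ m-1&\text{if }m>0\text{ is even},\\ m+1&\text{if }m\text{ is odd}.\end{cases}$$
In the last case $m$ is not the worst priority, so $p_a\le M$. In each case, $\max(m',p_a)$ is even iff $\operatorname{rk}(m')\le a$. Leaving the box through this exit with largest priority $m'$ therefore leads to an accepted outcome iff $\operatorname{rk}(m')\le a$.

*The bodies.*

- For a test, read digit $j$. End in a dead end of $\forall$ if it lies in $A$, and of $\exists$ otherwise.
- For a conjunction or disjunction, the appropriate player selects a box $X_{Q_h,\sigma}$. Its exits lead to the corresponding exits of the body.
- For $Q(x[j:=a])$, read digit $j$, obtaining $b$, and enter a box $X_{Q,\sigma-b+a}$. Its exit $o_j$ leads to the gadget for writing $a$. Its other exits lead to the corresponding exits of the body.

In the last case, an outcome of the box leads to an outcome accepted by $\hat x$ iff it is itself accepted by $\widehat{x[j:=a]}$. The checksum is also correct for the new point. Descending through the boxes thus follows the evaluation game. Reaching the bottom of a finite unfolding loses for $\exists$, whereas an infinite descent sees only priority $0$ and wins for her.

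It follows that $\exists$ can force an accepted outcome if she wins the corresponding evaluation game, bounded or unbounded. Otherwise $\forall$ can force a rejected outcome.

Finally, we close the game as in the loop construction of [22]. The component $Z$ enters a box $X_{G,0}$. Its exits $o_1,\dots,o_s$ lead to a dead end of $\exists$, and $o_0$ leads back to its entrance. The winner of the evaluation game from $(G,0)$ restarts the above strategy at every return. This player either wins during some round or makes the maximum of every round have their own parity. In both cases the player wins $Z$. ∎

*Proof of Thm. 11.* Put $s=\lceil k/\log_2q\rceil$. Let $V_k(x)$ evaluate the circuit on the $k$ lowest binary digits of $x$. For $0\le i<k$, let $V_i(x)$ be the conjunction or disjunction of $V_{i+1}(x)$ and $V_{i+1}(x+2^i)$, according to the quantifier of variable $i$. This acyclic program, with goal $V_0$, accepts iff the quantified circuit is true. Lem. 13 gives a shared system of polynomial size with $N\le k/\log_2q+2$, which proves the first claim.

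For the second claim, take a graph on $q$ vertices and a clique size $s$. Choose each of $s$ digits by a disjunction of assignments, and then check by a circuit that they form a clique. Lem. 13 gives a polynomial-size instance with $N=s+1$. ∎

### 5.3 Random Access in Cube Programs

A cube program can inspect $x+c$ for a constant $c$. To simulate a RAM, it must follow a computed pointer from $t$ to $\pi(t)$, although it has no room for both numbers. We move between them one digit at a time, along routes that do not collide.

Let $\pi:\{0,\dots,\tau-1\}\to\{0,\dots,q^s-1\}$ be injective. For $0\le i\le s$, let $u_i(t)$ consist of the leading $i$ digits of $\pi(t)$, and put
$$\rho_i(t)=|\{t'<t:u_i(t')=u_i(t)\}|.$$
By injectivity, $\rho_i(t)<q^{s-i}$. Let $\ell_i(t)$ be the point consisting of $u_i(t)$ followed by $\rho_i(t)$ written with $s-i$ digits. Each $\ell_i$ is injective, with $\ell_0(t)=t$ and $\ell_s(t)=\pi(t)$.

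For $i<s$ and $0\le j\le s-i$, obtain $\ell_{i,j}(t)$ from $\ell_i(t)$ by replacing its last $j$ digits by those of $\ell_{i+1}(t)$. These points form the *route* of $t$. Let $b_i(t)$ be digit $i+1$ of $\pi(t)$.

**Lemma 14 (routing).** *For all $i,j$, the map $t\mapsto(\ell_{i,j}(t),b_i(t))$ is injective.*

*Proof.* Suppose that $t<t'$ have the same image. Then $u_{i+1}(t)=u_{i+1}(t')$, and $\rho_i(t),\rho_i(t')$ agree outside their last $j$ digits. Hence
$$0<\ell_{i+1}(t')-\ell_{i+1}(t)=\rho_{i+1}(t')-\rho_{i+1}(t)\le\rho_i(t')-\rho_i(t)<q^j.$$
But $\ell_{i+1}(t)$ and $\ell_{i+1}(t')$ have the same last $j$ digits, a contradiction. ∎

The route of $t$ depends only on $\pi(0),\dots,\pi(t)$. This matters because later pointers will depend on the answers to earlier ones.

**Proposition 15 (simulation).** *Given a RAM program, an input, and numbers $q\ge2$, $s\ge1$ and $w$ in unary, one can construct in polynomial time a cube program of dimension $s$. It accepts iff the RAM, run with $w$-bit words, accepts within $q^{s-1}$ steps.*

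*Proof.* Put $\tau=q^{s-1}$. We take a step of the RAM to read and rewrite one memory cell. The address $a_t$ at time $t$ is computed from the processor state. The new state and cell value are computed from the old ones. These functions have circuits of polynomial size, as does the function giving the initial content of an address. Halting states repeat.

*Step 1: injective pointers.* For $0\le l\le w$, let $\operatorname{prev}_l(t)$ be the last time before $t$ whose address shares its first $l$ bits with $a_t$. For $l\ge1$, let $\operatorname{sib}_l(t)$ be the last time before $t$ whose address shares the first $l-1$ bits but differs in bit $l$. Either may be undefined.

Each $\operatorname{prev}_l$ is injective where defined, since it is the predecessor map on each class of times with a common address prefix.

The *record* of $t$ consists of $a_t$, the value written, the resulting state and all $\operatorname{sib}_l(t)$. It can be computed by looking up the records of $\operatorname{prev}_0(t),\dots,\operatorname{prev}_w(t)$ in turn, as follows.

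The record of $\operatorname{prev}_0(t)=t-1$ supplies the state and hence $a_t$; for $t=0$ we use the initial state. For $l\ge1$, put $t'=\operatorname{prev}_{l-1}(t)$. Then
$$(\operatorname{prev}_l(t),\operatorname{sib}_l(t))=\begin{cases}(t',\operatorname{sib}_l(t'))&\text{if }a_t,a_{t'}\text{ agree in bit }l,\\(\operatorname{sib}_l(t'),t')&\text{otherwise}.\end{cases}$$
Both are undefined if $t'$ is. Finally, the record of $\operatorname{prev}_w(t)$ supplies the content of cell $a_t$. If this pointer is undefined, the cell has its initial content.

Put $\pi_l(t)=\operatorname{prev}_l(t)$ when this is defined, and $\pi_l(t)=\tau+t$ otherwise. Since $2\tau\le q^s$, each $\pi_l$ is an injection into the set of points.

*Step 2: registers.* We describe the cube program by polynomially many *registers*. At each point, a register is empty or holds a word of polynomial length. An *operation* has the following form, for constants $c_h$ and circuits $f,g$:

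> If $R_1,\dots,R_k$ are filled at $x+c_1,\dots,x+c_k$, and $g$ accepts $x$ together with their contents, then write the value of $f$ on these data to $R$ at $x$.

Operations compile into equations by §5.1. Each register bit has two predicates, and a register is filled when one of the two holds for every bit. The predicate for a bit value is the disjunction, over the operations writing to that register, of the assertion that the inputs are filled, the guard holds, and the output bit has this value.

Suppose that we specify at most one *intended content* for each register and point. Suppose also that operations applied to intended contents write only intended contents, and that every intended content is eventually written. Induction on the fixed-point iteration then shows that the least solution represents exactly these contents.

*Step 3: lookups.* The record of $t$ and the intermediate data of Step 1 are kept at the point $t$. For each $l$, we implement lookup along $\pi=\pi_l$ with a separate family of registers. Their intended contents, for $t<\tau$, are as follows.

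| Register | Point | Content |
|---|---|---|
| $A_i$ | $\ell_i(t)$ | $\pi(t),\ell_0(t),\dots,\ell_i(t)$ |
| $C_i$, for $i<s$ | $\ell_i(t)$ | for each digit $b$, the number of $t'\le t$ with $u_{i+1}(t')=u_i(t)b$ |
| $A_{i,j,b_i(t)}$ | $\ell_{i,j}(t)$ | $\pi(t),\ell_0(t),\dots,\ell_{i+1}(t)$ |
| $B_i$ | $\ell_i(t)$ | the route of $t$ and the answer |
| $B_{i,j,b_i(t)}$ | $\ell_{i,j}(t)$ | the route of $t$ and the answer |

The *answer* is the record of $\pi(t)$, or a dummy value if $\pi(t)\ge\tau$. By injectivity of $\ell_i$ and Lem. 14, no register has two intended contents at one point.

We use the following operations.

- Fill $A_0$ at $t$ once Step 1 has determined $\pi(t)$.
- If $\rho_i(t)=0$, compute $C_i$ from $A_i$ alone. Otherwise also read $C_i$ at $\ell_i(t)-1$, and increment the count for $b_i(t)$. That point belongs to the last $t'<t$ with $u_i(t')=u_i(t)$.
- The count for $b_i(t)$ equals $\rho_{i+1}(t)+1$. Use it to compute $\ell_{i+1}(t)$ and fill $A_{i,0,b_i(t)}$.
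- For each integer $e$ with $|e|<q$, copy $A_{i,j,b}$ from $x+eq^j$ to $A_{i,j+1,b}$ at $x$, provided that the next point of the stored route is $x$. At the end of the segment, copy $A_{i,s-i,b}$ to $A_{i+1}$.
- Fill $B_s$ from $A_s$ and the record at the same point. At points $x\ge\tau$, use the dummy value instead.
- Copy the $B$-registers backwards along the stored route, with the same kind of guards, until $B_0$ is filled at $t$.

There are polynomially many operations, and each writes only intended contents. To see that all contents are written, use induction on $t$, then on $l$, then along the route and back. The only data needed from another time are counters and records of earlier times.

The goal $G(x)$ says that the record at $x+\tau-1$ contains an accepting state. ∎

### 5.4 The Unconditional Bound

*Proof of Thm. 10.* Put $s=N-1$. Define a RAM $\mathfrak B$ that does the following on an input $(e,1^q,1^s)$, where $e$ is a RAM program.

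1. Apply Prop. 15 to the program $e$ and this same input, with $w=(qs)^2$.
2. Convert the cube program into a system by Lem. 13.
3. Run $\mathfrak A$ on the system, and accept iff it answers that $\exists$ loses.

Now let $e$ be the program of $\mathfrak B$. The first two steps take $O((qs)^c)$ time, which also bounds the size of the system. The exponent $c$ is absolute, and only the implicit constant depends on $\mathfrak A$.

Suppose that $\mathfrak A$ answers correctly in $t$ steps. Then $\mathfrak B$ halts after $O((qs)^c+t)$ steps. If this number is at most $q^{s-1}$, all numbers in the run have $O(s\log q)$ bits. For large $qs$ they fit into $w$ bits, so the simulation is faithful. Thus $\mathfrak B$ accepts iff $\exists$ wins, contradicting step 3.

We conclude that
$$q^{s-1}=O((qs)^c+t).$$
For $s\ge c+2$, the ratio $q^{s-1}/(qs)^c$ tends to infinity with $q+s$. Hence $t=\Omega(q^{s-1})=\Omega(q^{N-2})$ for all but finitely many such pairs $(q,s)$. Decreasing $\gamma$ covers the exceptions.

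For infinite unfoldings, pass to the dual cube program before step 2 and use Lem. 13(2). ∎

A *pushdown reachability game* has finitely many control states, each owned by one player. A rule changes the state and replaces the top stack symbol by at most two symbols. Starting with one symbol on the stack, $\exists$ must reach a target state or a configuration in which $\forall$ cannot move.

**Corollary 16 (pushdown games).** *Pushdown reachability games of size $n$ with $N$ control states can be solved in time $2^Nn^{O(1)}$. Every deterministic algorithm for them needs $\Omega(2^N)$ steps on some instances of size $N^{O(1)}$.*

*Proof.* For the upper bound, take $M=0$ and one component per stack symbol, with one entrance and one exit per control state. A rule leads through zero, one or two boxes to the exits. Target states become dead ends of $\forall$, and a component without exits handles the initial symbol and the empty stack. All finite unfoldings are acyclic. By König's lemma, a winning reachability strategy wins within a bounded number of moves, so it fits into one of them. Thm. 7(b) applies.

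For the lower bound, consider the systems of Lem. 13 with $q=2$. Both writing gadgets are dead ends, so $o_0$ is never reached. Thus $\exists$ wins a finite unfolding iff she can force a dead end of $\forall$.

Represent a position by a stack holding the boxes entered, with the current node on top. Two control states indicate the owner of that node, and $s$ further states carry the index of an exit through a pop. This is a polynomial-time translation into pushdown reachability games with $s+2$ states. Insert it after step 2 in the proof of Thm. 10. ∎

## 6 Conclusion

For every fixed set of priorities $\{0,\dots,M\}$, each exit multiplies the worst-case cost of solving a string diagram by $M+2$, up to a polynomial factor overall. We prove this unconditionally for deterministic algorithms on recursive diagrams under the finite-unfolding semantics. For shared diagrams, the same base is optimal under SETH. The lower bounds apply whether or not an algorithm works compositionally.

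Three questions remain. When $M$ is unbounded, we do not know whether the factor $(M+2)^{O(\log n)}$ in Thm. 7(b) can be made polynomial. For infinite unfoldings with a general parity condition, we prove the lower bound but no matching upper bound. Finally, our diagonal argument does not cover randomised algorithms.
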